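# THE BEST POSSIBLE DIFFUSION LIMIT FOR A SYSTEM WITH A HARD LIMITER AND WIDE-BAND GAUSS–MARKOV NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner and Bar-Ness found the diffusion limit of a feedback loop with a hard limiter and wide-band Gauss–Markov noise. At equal gain, its signal-to-noise ratio is $2/(\pi\ln 2)=0.9184\ldots$ times that of the linear loop. We determine how far this efficiency can be raised, for the same noise, when arbitrary processing follows the limiter. If the feedback is small compared with the r.m.s. noise, the optimum is an explicit constant $\eta_*=0.9605\ldots$. It is attained by weighting the limiter output according to the time since it last changed sign. If the feedback may reach $\delta$ times the r.m.s. noise, the supremum is a number $\eta(\delta)<1$, which is also found. The same constants give the least asymptotic mean square error in tracking a Gaussian signal with Lipschitz covariance.

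## I. Introduction

Let a signal $s(\cdot)$ be received in stationary Gaussian noise $n^\varepsilon(\cdot)$ with covariance $(\sigma/\varepsilon)^2\exp(-a|t|/\varepsilon^2)$. Kushner and Bar-Ness [1] studied the loop

$$\dot v^\varepsilon=F(v^\varepsilon)+Dy^\varepsilon,\qquad y^\varepsilon=L_\varepsilon\operatorname{sign}u^\varepsilon,\qquad u^\varepsilon=s+n^\varepsilon-G(v^\varepsilon).\tag{1.1}$$

They smoothed the limiter, let $\varepsilon\to0$, and then removed the smoothing. With $L_\varepsilon=\sigma\sqrt{\pi/2}/\varepsilon$, their limit is

$$dv=F(v)\,dt+D\,[(s-G(v))\,dt+\beta\,dB],\tag{1.2}$$

where $B$ is a standard Brownian motion and $\beta^2=(\pi\ln2)\sigma^2/a$. The linear loop $y^\varepsilon=u^\varepsilon$ gives (1.2) with $\beta^2=2\sigma^2/a$. Accordingly, we call $2\sigma^2/(a\beta^2)$ the *efficiency* of a system whose limit is (1.2). The gains have been made equal here, so the advantage noted in [1] for small $\sigma$, which comes from a larger effective gain, does not enter.

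The efficiency of (1.1) is $2/(\pi\ln2)$. We ask how much of the loss is forced by the limiter. The rest of the loop may be replaced by any device driven by the limiter output, with unlimited memory, speed and randomization.

The main result is that, if the feedback is $o(1/\varepsilon)$, as it is in [1], then the greatest possible efficiency is

$$\eta_*=\frac4{3\pi}+\frac\pi{12}\sum_{n=0}^\infty\binom{2n}{n}^4\frac{3n+2}{256^n(n+1)^3}=0.9605\ldots.\tag{1.3}$$

Thus the loss of 0.37 dB can be reduced to 0.17 dB, and no further. The optimum is attained by

$$y^\varepsilon(t)=\frac{\sigma}{\varepsilon\eta_*}\,m'\!\left(\frac{a\,\Theta^\varepsilon(t)}{\varepsilon^2}\right)\operatorname{sign}u^\varepsilon(t).\tag{1.4}$$

Here $\Theta^\varepsilon(t)$ is the time since $u^\varepsilon$ last had the opposite sign, and $m(l)$ is the mean area of an Ornstein–Uhlenbeck excursion of length $l$, given in (4.2). The limiter is not smoothed. An arbitrarily short feedback delay makes the loop well defined.

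A larger feedback can move the threshold about in the noise. If its amplitude may reach $\delta\sigma/\varepsilon$, the supremum of the efficiency is the number $\eta(\delta)$ in (4.1). It is approached by systems with a fixed periodic dither. We have $\eta(0)=\eta_*$ and, with $\varphi$ the standard normal density,

$$1-\eta(\delta)\sim(10-3\pi)\,\delta^{-5}\varphi(\delta),\qquad\delta\to\infty.\tag{1.5}$$

All the results concern the exponential correlation function used in [1].

The constant in [1] belongs to the second-order theory of clipped noise, which rests on the arcsine law [2]. For band-limited noise, Koch and Lapidoth [3] showed that oversampling recovers part of the classical one-bit loss $2/\pi$. Stein [4] obtained similar gains in estimation from moment bounds on the Fisher information, the exact likelihood being unavailable for correlated samples. These results bound the achievable performance from one side only. Inference on a diffusion from its local time and level crossings goes back at least to Florens-Zmirou [5]. The excursion laws that we use are known [6], [7]. To our knowledge, the constant (1.3), the bound over all feedback systems, and the optimal loop are new.

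Section II gives the model and Section III the background material. The constants are evaluated in Section IV, and the lower bound on $\beta$ is proved in Section V. Section VI contains a convergence theorem for closed loops, which is applied to the optimal systems in Section VII. Section VIII treats tracking.

## II. Model Assumptions

**1. The noise.** By a change of units, take $\sigma=a=1$. The efficiency is then $2/\beta^2$, and $n^\varepsilon(t)=z(t/\varepsilon^2)/\varepsilon$, where $z$ is the stationary solution on the whole line of

$$dz=-z\,d\tau+\sqrt2\,dW.$$

The horizon $T<\infty$ is fixed. Weak convergence in $C[0,T]$ is written $\Rightarrow$, and $\|\cdot\|_p$ is the $L^p$ norm. The positive constants $C,\kappa$ may change from line to line.

**2. The dynamics.** The state $v$ is vector valued, $v(0)=v_0$ is fixed, and $D$ is a nonzero vector. The functions $F,G$ are locally Lipschitz with at most linear growth. Except in Section VIII, $s$ is deterministic, bounded and right continuous. For a continuous path $M$ with $M(0)=0$, let $\Phi_s(M)$ be the solution of

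$$v(t)=v_0+\int_0^t[F(v)+D(s-G(v))]\,dt'+DM(t).$$

By Gronwall's inequality $\Phi_s$ is continuous. The solution of (1.2) is $\Phi_s(\beta B)$.

**3. Limiter systems.** Fix $\alpha\ge0$. Let $g$, which may depend on $\varepsilon$, be constant on $(\alpha,\infty)$ and on $(-\infty,-\alpha)$. This covers the sign function and the smoothed limiter of [1]. Let $U$ be a random element independent of the signal and the noise.

A *limiter system* is a measurable rule which assigns to $U$ and an input path $w$ on $[0,T]$ a right continuous feedback $r(\cdot)$ and an output $v$. The only requirement is:

(L) If $(U,w)$ yields $(r,v)$, and $g(\tilde w-r)=g(w-r)$ on $[0,T]$, then $(U,\tilde w)$ also yields $(r,v)$.

Any uniquely solvable loop whose equations contain $w$ only through $g(w-r)$ satisfies (L), since $(r,v)$ then solves the equations for $\tilde w$ as well. We consider families of such systems, indexed by $\varepsilon$, with input $w=s+n^\varepsilon$.

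**4. The range.** A family has *range at most* $\delta\ge0$ if, for the signal under consideration,

$$P\Big\{\varepsilon\sup_{t\le T}|r^\varepsilon(t)|\ge\delta'\Big\}\to0\qquad\text{for every }\delta'>\delta.$$

If $r^\varepsilon=G(v^\varepsilon)$ and $\{v^\varepsilon\}$ is tight, the range is zero.

## III. Background Material; Excursions of the Noise

**Mixing.** The transition operator of $z$ over time $\tau$ is self-adjoint, with eigenvalues $e^{-n\tau}$, $n\ge0$. Hence, for square integrable functionals $X,X'$ of $z$ on $(-\infty,0]$ and $[\tau,\infty)$, respectively,

$$|\operatorname{Corr}(X,X')|\le e^{-\tau}.\tag{3.1}$$

The compression of this operator to a half-line has norm less than one. Sampling at integer times therefore gives, for each real $b$,

$$P\{z\le b\text{ throughout }[0,\ell]\}\le Ce^{-\kappa\ell}.\tag{3.2}$$

We also use the following invariance principle ([8], Theorem 19.1). Let $\{X_j\}$ be bounded, stationary, ergodic and centered. Suppose that $\sum_{j\ge1}\|E[X_j\mid X_i,\,i\le0]\|_2<\infty$ and $\varsigma^2=\sum_{j\in\mathbb Z}EX_0X_j>0$. Then the normalized partial sum processes converge weakly to $\varsigma B$.

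**Brownian excursions.** An excursion $e(\cdot)$ has length $\zeta$ and area $A=\int_0^\zeta e(u)\,du$. Let $\mathbf n$ be the Itô measure of the positive excursions of $\sqrt2W$, normalized by $\mathbf n(\zeta\in dl)=dl/(2\sqrt\pi\,l^{3/2})$. We need three classical facts ([6], Chapter XII; [7], Sections 2 and 3).

(a) Given $\zeta=l$, $e$ is $\sqrt2$ times the norm of a three-dimensional Brownian bridge of length $l$.

(b) (Bismut.) Under $\mathbf n(de)I\{0<u<\zeta\}du$, the value $e(u)$ is distributed by Lebesgue measure on $(0,\infty)$. Given $e(u)=x$, the paths $e(u+\cdot)$ and $e(u-\cdot)$ are independent copies of $x+\sqrt2W$, run until they hit zero.

(c) Let $\delta\ge0$. Consider the complete excursions above $\delta$ and below $-\delta$ of such a Brownian path on a finite interval. Given their time intervals, their sides and the rest of the path, they are independent, with laws $\mathbf n(\cdot\mid\zeta)$.

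**Definitions.** For real $b$, set

$$\nu_b(de)=\varphi(b)\exp\Big\{\frac\zeta2-\frac14\int_0^\zeta(b+e)^2du\Big\}\,\mathbf n(de)=\omega_b\,\nu_0(de),\qquad \omega_b=e^{-b^2/2-bA/2-b^2\zeta/4}.\tag{3.3}$$

Let $\mathcal G_\delta$ be the completed $\sigma$-algebra generated by $\operatorname{sign}z(\tau)$ and $\min(|z(\tau)|,\delta)$, $\tau\in\mathbb R$. Let $\mathcal G_\delta[\ell_1,\ell_2]$ use only $\tau\in[\ell_1,\ell_2]$. Almost surely $\pm\delta$ are not local extreme values of $z$, so $\mathcal G_\delta$ determines the excursion intervals outside $[-\delta,\delta]$.

The next theorem is standard in substance (compare [7]). The proof is included to fix the constants.

**Theorem 1.** *(i) On $\{z(0)>b\}$, let $e$ be the excursion of $z-b$ straddling time $0$, and let $\Theta$ be its age at that time. For $f\ge0$,*

$$E[f(e,\Theta);\,z(0)>b]=\int\nu_b(de)\int_0^\zeta f(e,u)\,du.\tag{3.4}$$

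*(ii) Given $\mathcal G_\delta$, the excursions of $z$ and of $-z$ above $\delta$ are independent, with laws $\nu_\delta(\cdot\mid\zeta)$.*

**Proof.** By the formulas of Girsanov and Itô, the density of $z$ on $[0,H]$ with respect to $z(0)+\sqrt2W$ is

$$\exp\Big\{\frac{z(0)^2-z(H)^2}4+\frac H2-\frac14\int_0^Hz^2d\tau\Big\}.\tag{3.5}$$

This holds for constant $H$. It also holds for the hitting time of $b$, which is finite under both laws.

Given $z(0)=b+x$, the forward and backward paths are independent and have the same law. Multiply their densities (3.5), taken up to the hitting times of $b$, by $\varphi(b+x)$. The result is the weight in (3.3), and (b) gives (i).

On $[-\ell,\ell]$, the density (3.5) is a function of the conditioning data in (c), times a factor $\exp\{-\frac14\int(\delta+e)^2\}$ for each complete excursion. So (c) holds for $z$ with the laws $\nu_\delta(\cdot\mid\zeta)$. These depend only on the smaller $\sigma$-algebra $\mathcal G_\delta[-\ell,\ell]$, and so are also the conditional laws given it. Let $\ell\to\infty$ and use martingale convergence. Q.E.D.

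## IV. Evaluation of the Constants

Define $m_\delta(l)=\nu_\delta(A\mid\zeta=l)$, $m=m_0$, and

$$\eta(\delta)=1-\int(A-m_\delta(\zeta))^2\,d\nu_\delta.\tag{4.1}$$

Let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $k$.

**Theorem 2.** *(i) With $k^2=1-e^{-2l}$,*

$$m(l)=\sqrt{8/\pi}\;\frac{(2-k^2)\mathsf K-2\mathsf E}{k}.\tag{4.2}$$

*We have $m(0)=m'(0)=0$, and $m'$ increases to $\sqrt{8/\pi}$.*

*(ii) $\int A^2d\nu_0=1$ and $\eta(0)=\int m(\zeta)^2d\nu_0=\eta_*$. Also $0.96053<\eta_*<0.96056$.*

*(iii) On $[0,\infty)$, $\eta$ is continuous, strictly increasing and less than one. It satisfies (1.5).*

**Proof. Part 1.** By (a) and (3.3), under $\nu_0(\cdot\mid\zeta=l)$ we have $e=\sqrt2|X|$, where $X$ is a three-dimensional bridge weighted by $\exp(-\frac12\int|X|^2)$. The weight has mean $(l/\sinh l)^{3/2}$. The weighted coordinates are independent centered Gaussian processes, whose covariance is the Dirichlet Green function of $1-d^2/du^2$. A standard normal vector in $\mathbb R^3$ has mean norm $\sqrt{8/\pi}$. Hence

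$$\nu_0(\zeta\in dl)=\frac{e^{-l}\,dl}{\pi(1-e^{-2l})^{3/2}},\qquad m(l)=\sqrt{\frac8\pi}\int_0^l\Big(\frac{2\sinh u\,\sinh(l-u)}{\sinh l}\Big)^{1/2}du.\tag{4.3}$$

Substitute $e^{-2u}=1-k^2\sin^2\psi$ and integrate by parts. The last integral becomes

$$k^3\int_0^{\pi/2}\frac{\sin^2\psi\cos^2\psi\,d\psi}{(1-k^2\sin^2\psi)^{3/2}}=-k\int_0^{\pi/2}\frac{\cos2\psi\,d\psi}{(1-k^2\sin^2\psi)^{1/2}},$$

which gives (4.2).

Put $k=\sin\theta$ and $\mathsf Q=\mathsf K-\mathsf E$. Then

$$\frac{dl}{d\theta}=\tan\theta,\qquad\frac{d\mathsf Q}{d\theta}=\mathsf E\tan\theta,\qquad\frac{d\mathsf E}{d\theta}=-\mathsf Q\cot\theta.\tag{4.4}$$

Two differentiations yield

$$m'(l)=\sqrt{\frac8\pi}\Big(\frac{\mathsf E}{\sin\theta}-\frac{2\mathsf Q\cos^2\theta}{\sin^3\theta}\Big),\qquad m''(l)=\frac{3m(l)}{4\sinh^2l}>0.$$

By (4.3), $m(l)=O(l^{3/2})$ near zero. This proves (i).

**Part 2.** Start $z$ at $x>0$ and let $H$ be its first zero. Optional stopping gives $E\int_0^Hz\,d\tau=x$. Since $A^2=2\int_0^\zeta e(u)\int_u^\zeta e(u')\,du'\,du$, (3.4) gives

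$$\int A^2d\nu_0=2E[z(0)^2;\,z(0)>0]=1.$$

Thus $\eta(0)=\int m(\zeta)^2d\nu_0$. In terms of $\theta$, the length measure in (4.3) is $d\theta/(\pi\sin^2\theta)$, so

$$\eta(0)=\frac8{\pi^2}\int_0^{\pi/2}f^2\,d\theta,\qquad f=(1+2\cot^2\theta)\mathsf Q-\mathsf E.$$

By (4.4),

$$3f^2=\mathsf K^2-2(2\mathsf E-\mathsf K)^2+4\frac d{d\theta}\Big[\mathsf Q\cot\theta\,\Big(\mathsf E-\frac{\mathsf Q}{\sin^2\theta}\Big)\Big].$$

The bracket vanishes at both ends, because $\mathsf Q=O(\theta^2)$ at $0$ and $\mathsf Q$ grows logarithmically at $\pi/2$.

Let $a_n=4^{-n}\binom{2n}n$. The trigonometric expansions of the Legendre functions of degrees $-\frac12$ and $\frac12$ ([9], §§14.5, 14.13) state that, for $0<\theta<\pi/2$,

$$\mathsf K=\pi\sum_{n\ge0}a_n^2\sin(4n+1)\theta,\qquad 2\mathsf E-\mathsf K=\pi\sum_{n\ge0}a_na_{n+1}\sin(4n+3)\theta.$$

We apply Parseval's identity, as is done for $\mathsf K$ in [10], and get

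$$\eta(0)=\frac{2\pi}3\sum_{n\ge0}(a_n^4-2a_n^2a_{n+1}^2).$$

Set $\lambda_n=2n(n+1)a_n^4$, so that $\lambda_0=0$ and $\lambda_n\to2/\pi^2$. From $a_{n+1}/a_n=(2n+1)/(2n+2)$,

$$a_n^4-2a_n^2a_{n+1}^2=\frac{a_n^4(3n+2)}{8(n+1)^3}+\lambda_{n+1}-\lambda_n.$$

Summation gives (1.3). The terms of the series in (1.3) with $n\le10$ add to $2.04782\ldots$. Since $a_n^2\le1/(\pi n)$, the remainder is at most $\sum_{n\ge11}3/(\pi n(n+1))^2<1/(11^3\pi^2)$. The numerical bounds follow.

**Part 3.** By (3.3),

$$1-\eta(\delta)=\inf_h\int(A-h(\zeta))^2\omega_\delta\,d\nu_0=\int\Big[\nu_0(A^2\omega_\delta\mid l)-\frac{\nu_0(A\omega_\delta\mid l)^2}{\nu_0(\omega_\delta\mid l)}\Big]\nu_0(\zeta\in dl).\tag{4.5}$$

This is positive, since $A$ is not a function of $\zeta$. It is strictly decreasing, since $\omega_{\delta'}\le e^{-(\delta'^2-\delta^2)/2}\omega_\delta$ for $\delta'>\delta$. The bracket is continuous in $\delta$ and lies between $0$ and $\nu_0(A^2\mid l)$, so $\eta$ is continuous.

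For (1.5), put $e(u)=\tilde e(\delta^2u)/\delta$. Then $\mathbf n(de)=\delta\,\mathbf n(d\tilde e)$ and $A=\delta^{-3}\tilde A$. The exponential weight in (3.3) becomes

$$\exp\Big\{\frac{\tilde\zeta}{2\delta^2}-\frac14\int_0^{\tilde\zeta}(1+\tilde e/\delta^2)^2du\Big\}.$$

It tends to $e^{-\tilde\zeta/4}$, and is at most $e^{-\tilde\zeta/8}$ for $\delta\ge2$. The area of the standard Brownian excursion has mean $\sqrt{\pi/8}$ and second moment $5/12$ [11]. Dominated convergence, applied as in (4.5), gives

$$\frac{\delta^5(1-\eta(\delta))}{\varphi(\delta)}\to\int_0^\infty2\Big(\frac5{12}-\frac\pi8\Big)l^3e^{-l/4}\frac{dl}{2\sqrt\pi\,l^{3/2}}=10-3\pi.$$

Q.E.D.

## V. The Lower Bound

Let $h$ be Lipschitz on $[0,T]$. Set $\ell=T/\varepsilon^2$, $h_\varepsilon(\tau)=\varepsilon h(\varepsilon^2\tau)$, and

$$S^\varepsilon=h_\varepsilon(0)z(0)+\frac1{\sqrt2}\int_0^\ell(h_\varepsilon+h_\varepsilon')\,dW.$$

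From $z(\tau)=e^{-\tau}z(0)+\sqrt2\int_0^\tau e^{u-\tau}dW(u)$ we get

$$ES^\varepsilon n^\varepsilon(t)=h(t),\quad 0\le t\le T;\qquad E(S^\varepsilon)^2\to\tfrac12\int_0^Th^2dt.\tag{5.1}$$

Thus $S^\varepsilon$ is the score for a change of signal in the direction $h$. As is well known, the score of a partial observation is the conditional expectation of the full score. The next theorem computes its variance, which is the Fisher information.

**Theorem 3.** *For $\delta\ge0$, and for $\mathcal G=\mathcal G_\delta$ or $\mathcal G=\mathcal G_\delta[0,T/\varepsilon^2]$,*

$$\big\|E[S^\varepsilon\mid\mathcal G]\big\|_2^2\to\frac{\eta(\delta)}2\int_0^Th^2dt.$$

**Proof.** Use $\sqrt2\,dW=dz+z\,d\tau$ and integrate by parts. Since $\sup|h_\varepsilon|=O(\varepsilon)$ and $\int(h_\varepsilon')^2d\tau=O(\varepsilon^4)$,

$$S^\varepsilon=\frac12\int_0^\ell h_\varepsilon z\,d\tau+o(1)\quad\text{in }L^2.$$

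Let $\hat z(\tau)=E[z(\tau)\mid\mathcal G_\delta]$ and $\rho=z-\hat z$. By Theorem 1(ii), $\rho$ vanishes where $|z|\le\delta$. On an excursion it equals $\pm\bar e$, where $\bar e(u)=e(u)-\nu_\delta(e(u)\mid\zeta)$. Distinct excursions contribute nothing to the covariance of $\rho$. By (3.4), with $\bar e=0$ outside $[0,\zeta]$, this covariance is

$$R(\tau)=2\int\nu_\delta(de)\int\bar e(u)\bar e(u+\tau)\,du.$$

Hence $\int|R|\le2\int(A+m_\delta(\zeta))^2d\nu_\delta\le8$, and $\int R=2(1-\eta(\delta))$. With $h=0$ outside $[0,T]$,

$$E\Big(\int_0^\ell h_\varepsilon\rho\,d\tau\Big)^2=\int R(\tau)\int h(t)h(t+\varepsilon^2\tau)\,dt\,d\tau\to2(1-\eta(\delta))\int h^2dt.$$

So $\|S^\varepsilon-E[S^\varepsilon\mid\mathcal G_\delta]\|_2^2\to\frac12(1-\eta(\delta))\int h^2dt$. Subtraction from (5.1) proves the first case.

For the second case, let $\Omega_\tau$ be the event that $z$ visits $[-\delta,\delta]$ during both $[0,\tau]$ and $[\tau,\ell]$. Then $\hat z(\tau)I_{\Omega_\tau}$ is $\mathcal G_\delta[0,\ell]$-measurable. By (3.2),

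$$\int_0^\ell\|\hat z(\tau)I_{\Omega_\tau^c}\|_2\,d\tau\le\|z(0)\|_4\int_0^\ell P(\Omega_\tau^c)^{1/4}d\tau\le C.$$

Thus $\int h_\varepsilon\hat z\,d\tau$ is within $O(\varepsilon)$ in $L^2$ of a $\mathcal G_\delta[0,\ell]$-measurable variable. The two projections of $S^\varepsilon$ therefore differ by $o(1)$. Q.E.D.

**Theorem 4.** *Let a family of limiter systems have range at most $\delta$ when $s=0$. Suppose that $v^\varepsilon\Rightarrow\Phi_\theta(\beta B)$ for every constant signal $s=\theta$ in a neighborhood of zero, where $\beta\ge0$. Then $\beta^2\ge2/\eta(\delta)$.*

**Proof. Part 1.** For later use, we allow $s$ in this part to be any continuous process independent of $z$, for which the range is at most $\delta$. Fix $\delta'>\delta$ and put $\hat S^\varepsilon=E[S^\varepsilon\mid\mathcal G_{\delta'}]$. We claim that, uniformly over square integrable functions $Z$ of $(s,v^\varepsilon)$,

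$$|EZ(S^\varepsilon-\hat S^\varepsilon)|\le o(1)\|Z\|_2.\tag{5.2}$$

Let $\tilde z$ be $z$ truncated at $\pm\delta'$. Let $(\tilde r,\tilde v)$ be the response to $\tilde w(t)=s(t)+\tilde z(t/\varepsilon^2)/\varepsilon$. Define

$$\Omega=\{\varepsilon(\sup|r^\varepsilon|+\sup|s|+\alpha)<\delta'\},$$

and define $\tilde\Omega$ in the same way with $\tilde r$.

On $\Omega$, whenever $w\ne\tilde w$, the values $w-r^\varepsilon$ and $\tilde w-r^\varepsilon$ both exceed $\alpha$ or are both below $-\alpha$. By (L), $(\tilde r,\tilde v)=(r^\varepsilon,v^\varepsilon)$ on $\Omega$. The same argument applies on $\tilde\Omega$, with the two inputs interchanged. Hence $\Omega=\tilde\Omega$, and $ZI_\Omega$ is measurable with respect to $\sigma(s,U)\vee\mathcal G_{\delta'}$.

By independence, $\hat S^\varepsilon$ is also the conditional expectation of $S^\varepsilon$ given this larger $\sigma$-algebra. The left side of (5.2) is therefore at most $2\|Z\|_2\|S^\varepsilon\|_4P(\Omega^c)^{1/4}$. Since $P(\Omega^c)\to0$, the claim follows.

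**Part 2.** Take $s=0$ and $h=1$. By the Cameron–Martin formula, the law of $\theta+n^\varepsilon$ has density

$$\Lambda^\varepsilon=\exp\{\theta S^\varepsilon-\theta^2E(S^\varepsilon)^2/2\}$$

with respect to that of $n^\varepsilon$. For $|\theta|\le1$ and $\varepsilon\le1$, $\|\Lambda^\varepsilon-1-\theta S^\varepsilon\|_2\le C\theta^2$. Let $f$ be bounded and continuous, and let $E_\theta$ denote expectation when $s=\theta$. By (5.2),

$$|E_\theta f(v^\varepsilon)-E_0f(v^\varepsilon)|\le\big(E_0f(v^\varepsilon)^2\big)^{1/2}\big(|\theta|\,\|\hat S^\varepsilon\|_2+o(1)+C\theta^2\big).$$

Let $\varepsilon\to0$ and write $v=\Phi_0(\beta B)$. Theorem 3 gives

$$|Ef(\Phi_\theta(\beta B))-Ef(v)|\le\|f(v)\|_2\big(|\theta|\sqrt{\eta(\delta')T/2}+C\theta^2\big).\tag{5.3}$$

This excludes $\beta=0$, as is seen by taking $f$ to vanish at $\Phi_0(0)$ but not at $\Phi_\theta(0)$.

For $\beta>0$, the left side of (5.3) is $|Ef(v)(\Lambda-1)|$, where $\Lambda=\exp\{\theta B(T)/\beta-\theta^2T/(2\beta^2)\}$. Since $D\ne0$, $\Lambda$ is a function of the path $v$. Bounded continuous functions are dense in $L^2$ of the law of $v$, so

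$$\frac{|\theta|\sqrt T}\beta\le\big(e^{\theta^2T/\beta^2}-1\big)^{1/2}=\|\Lambda-1\|_2\le|\theta|\sqrt{\eta(\delta')T/2}+C\theta^2.$$

Divide by $|\theta|$, let $\theta\to0$, and then let $\delta'\downarrow\delta$. Q.E.D.

## VI. A Convergence Theorem for Closed Loops

The function (1.4) is discontinuous and depends on the past of the limiter input, so the convergence proof in [1] does not cover it. We use monotonicity instead, in the manner of Jurečková's proof of asymptotic linearity for rank statistics [12].

A *detector* $H$ assigns to each right continuous path $x$ on $\mathbb R$ a function $H[x](\tau)$. This function is jointly measurable and depends only on $x$ up to time $\tau$. Let $d_\varepsilon>0$ tend to zero at any rate, let $\gamma>0$, and consider

$$\begin{gathered}\dot v^\varepsilon=F(v^\varepsilon)+Dy^\varepsilon,\qquad y^\varepsilon(t)=\frac{H[x^\varepsilon](t/\varepsilon^2)}{\gamma\varepsilon},\\ x^\varepsilon(\tau)=z(\tau)+\varepsilon q^\varepsilon(\varepsilon^2\tau),\qquad q^\varepsilon(t)=s(t)-G(v^\varepsilon(t-d_\varepsilon)).\end{gathered}\tag{6.1}$$

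At negative times, $v^\varepsilon=v_0$ and $x^\varepsilon=0$. The system has a unique solution, obtained in steps of length $d_\varepsilon$.

Assume that $H=H_1-H_2$, where the $H_i$ are bounded detectors, and that the following hold as $\varepsilon\to0$.

(A1) With probability tending to one, the following is true for all $\tau\in[\varepsilon^{-1/2},T/\varepsilon^2]$ and all paths $x,x'$. If $z-1\le x\le x'\le z+1$ on $[\tau-\varepsilon^{-1/2},\tau]$, then $H_i[x](\tau)\le H_i[x'](\tau)$.

(A2) There are constants with $\gamma_1-\gamma_2=\gamma$ such that, for each real $c$ and each $t\le T$,

$$\varepsilon\int_0^{t/\varepsilon^2}(H_i[z+\varepsilon c]-H_i[z])\,d\tau\to\gamma_ict\quad\text{in probability}.$$

(A3) $M^\varepsilon\Rightarrow\beta B$, where $M^\varepsilon(t)=(\varepsilon/\gamma)\int_0^{t/\varepsilon^2}H[z]\,d\tau$.

**Theorem 5.** *Under the assumptions of Section II and (A1)–(A3), $v^\varepsilon\Rightarrow\Phi_s(\beta B)$.*

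**Proof. Part 1.** Suppose first that $F,G$ are bounded and Lipschitz. Then $|q^\varepsilon|\le N$ for some integer $N$. Take $\varepsilon N\le1$. On the event in (A1), the integral in (A2) is monotone in $t$ up to an error $O(\sqrt\varepsilon)$. The convergence in (A2) is therefore uniform in $t$.

Fix an integer $n$. Given an interval $[t,t')$, choose multiples $c^\pm$ of $1/n$ in $[-N,N]$ such that

$$c^-\le q^\varepsilon\le c^+\ \text{ on }[t,t'),\qquad c^+-c^-\le\operatorname{osc}_{[t,t')}q^\varepsilon+2/n.$$

By (A1),

$$H_i[z+\varepsilon c^-]\le H_i[x^\varepsilon]\le H_i[z+\varepsilon c^+]\quad\text{on }[t/\varepsilon^2+\varepsilon^{-1/2},\,t'/\varepsilon^2).$$

Subtract $H_i[z]$, multiply by $\varepsilon$ and integrate. The omitted initial piece contributes $O(\sqrt\varepsilon)$. Only finitely many values $c^\pm$ occur, so (A2) applies to all of them at once. Since $n$ is arbitrary, there are $\Delta^\varepsilon\to0$ in probability such that, simultaneously for all $t<t'\le T$,

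$$\Big|\int_t^{t'}(y^\varepsilon-q^\varepsilon)\,du-M^\varepsilon(t')+M^\varepsilon(t)\Big|\le C(t'-t)\operatorname{osc}_{[t,t')}q^\varepsilon+\Delta^\varepsilon.\tag{6.2}$$

**Part 2.** Let $\operatorname{mod}(\cdot,\lambda)$ denote the modulus of continuity. Bounding the oscillation in (6.2) by $2N$ gives

$$\operatorname{mod}(v^\varepsilon,\lambda)\le C[\lambda+\operatorname{mod}(M^\varepsilon,\lambda)+\Delta^\varepsilon].\tag{6.3}$$

Divide $[0,T)$ into $n$ intervals $I_j$ of length $\lambda=T/n$ and add the bounds (6.2):

$$\sup_{t\le T}\Big|\int_0^t(y^\varepsilon-q^\varepsilon)\,du-M^\varepsilon(t)\Big|\le C\lambda\sum_j\operatorname{osc}_{I_j}s+C\operatorname{mod}(v^\varepsilon,\lambda)+n\Delta^\varepsilon.$$

A bounded right continuous function has at most countably many discontinuities, so $s$ is Riemann integrable. Let $\varepsilon\to0$ and then $n\to\infty$. By (A3) and (6.3), the left side tends to zero in probability. By (6.3), so does $\sup_t|G(v^\varepsilon(t))-G(v^\varepsilon(t-d_\varepsilon))|$.

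Thus $v^\varepsilon=\Phi_s(M^\varepsilon+o(1))$, where $o(1)$ tends to zero uniformly, in probability. The assertion follows from the continuity of $\Phi_s$.

**Part 3.** In general, truncate as in [1]. Replace $F,G$ by bounded Lipschitz functions which agree with them on a large ball. The truncated and original solutions agree until they leave the ball. The solution of (1.2) does not explode. By Part 2, the upper limit of the exit probability as $\varepsilon\to0$ therefore tends to zero as the ball grows. Q.E.D.

## VII. The Optimal Systems

Define

$$\Theta[x](\tau)=\tau-\sup\{\tau'\le\tau:\ x(\tau')x(\tau)<0\},\qquad H[x](\tau)=m'(\Theta[x](\tau))\operatorname{sign}x(\tau),\tag{7.1}$$

with $\sup\emptyset=-\infty$, $m'(\infty)=\sqrt{8/\pi}$ and $\operatorname{sign}0=0$. With $\gamma=\eta_*$, (6.1) is the loop (1.4).

**Theorem 6.** *Under the assumptions of Section II, the loop (6.1), (7.1) with $\gamma=\eta_*$ is a limiter system of range zero. It converges weakly to (1.2) with $\beta^2=2/\eta_*$.*

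**Proof.** The detector uses only the sign of its input, so (L) holds. Range zero will follow from the convergence. We verify (A1)–(A3) with $H_1=H$ and $H_2=0$.

**Part 1.** By (3.2) and a union bound, with probability tending to one, every subinterval of $[0,T/\varepsilon^2]$ of length $\varepsilon^{-1/2}$ contains a point where $z>1$ and a point where $z<-1$. The paths $x\le x'$ in (A1) then take both signs in the window, and their ages are determined there.

If $x(\tau)>0$, then $x'(\tau)>0$ and $\Theta[x'](\tau)\ge\Theta[x](\tau)$. If $x'(\tau)<0$, both paths are negative at $\tau$ and the inequality is reversed. Otherwise $H[x](\tau)\le0\le H[x'](\tau)$. Since $m'$ is nonnegative and increasing, (A1) holds.

**Part 2.** For $|c|\le1$, let $\xi_c=H[z+c]$, a bounded stationary process. The time-reversed path of $z$ crosses a given level immediately upon first hitting it. Hence, almost surely, $\Theta[z+c](0)$ is the age of the straddling excursion. For the same reason, $\xi_c(0)\to\xi_0(0)$ almost surely as $c\to0$.

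By (3.3), (3.4) and symmetry,

$$E\xi_c(0)=\int m(\zeta)\,(d\nu_{-c}-d\nu_c)=\int m(\zeta)\,e^{-c^2/2-c^2\zeta/4}\,2\sinh(cA/2)\,d\nu_0.$$

For $|c|\le1/4$, the integrand is bounded in absolute value by $C|c|\zeta e^{A/4}$. By Schwarz's inequality,

$$\Big(\int\zeta e^{A/4}d\nu_0\Big)^2\le e^{1/2}\int\zeta\,d\nu_{-1}\int\zeta e^{\zeta/4}d\nu_0<\infty.$$

Here the first integral on the right is $P\{z(0)>-1\}$, and the second is finite by (4.3). Dominated convergence and Theorem 2 give

$$\frac{E\xi_c(0)}c\to\int m(\zeta)A\,d\nu_0=\int m(\zeta)^2d\nu_0=\eta_*.\tag{7.2}$$

By (3.2), $\xi_c(\tau)$ agrees with a bounded functional of $z$ on $[\tau/2,\tau]$ outside an event of probability at most $Ce^{-\kappa\tau}$. Together with (3.1), this yields

$$\big\|E[\xi_c(\tau)\mid z(u),\,u\le0]-E\xi_c(0)\big\|_2\le Ce^{-\kappa\tau},\qquad|c|\le1.\tag{7.3}$$

The covariance function of $\xi_c-\xi_0$ is thus bounded by $Ce^{-\kappa|\tau|}$, and it tends to zero pointwise as $c\to0$. So the variance of the expression in (A2) tends to zero. Its mean tends to $\eta_*ct$ by (7.2), which proves (A2).

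**Part 3.** Let $\tau>0$. The event that $z$ has a zero in $[0,\tau]$ contributes nothing to $E\xi_0(0)\xi_0(\tau)$, as is seen by reflecting the path after its first zero. By (3.4),

$$E\xi_0(0)\xi_0(\tau)=2\int\nu_0(de)\int_0^{(\zeta-\tau)^+}m'(u)m'(u+\tau)\,du.$$

The integral of this covariance over the whole line is $2\int m(\zeta)^2d\nu_0=2\eta_*$. By (7.3), the invariance principle applies to $X_j=\int_{j-1}^j\xi_0\,d\tau$. Hence (A3) holds with $\beta^2=2\eta_*/\eta_*^2$. Q.E.D.

**Remark.** With $m(l)$ replaced by $l$, the detector is the plain limiter. The same calculation gives the gain $\int\zeta A\,d\nu_0=\sqrt{2/\pi}$ and the variance $2\int\zeta^2d\nu_0=2\ln2$. These are the two constants of [1].

The bound of Theorem 4 is also sharp for every positive range.

**Theorem 7.** *Assume the conditions of Section II, and let $\delta\ge0$ and $\eta'<\eta(\delta)$. There are a periodic step function $b(\cdot)$ with $|b|\le\delta$ and a limiter system of the form (6.1), with feedback*

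$$r^\varepsilon(t)=G(v^\varepsilon(t-d_\varepsilon))+b(t/\varepsilon^2)/\varepsilon,$$

*which converges weakly to (1.2) with $2/\beta^2>\eta'$. Its range is at most $\delta$, and it reads the limiter only finitely often in each period.*

**Proof. Part 1.** Let $S_\ell=z(0)+(W(\ell)-W(0))/\sqrt2$, so that $ES_\ell z(\tau)=1$ on $[0,\ell]$. Put $p=\ell+\sqrt\ell$. By Theorem 3 with $h=1$, we can fix $\ell\ge4$ so large that

$$\frac2p\tanh(\sqrt\ell/2)\,\big\|E[S_\ell\mid\mathcal G_\delta[0,\ell]]\big\|_2^2>\max(\eta',0).$$

Choose a sequence $(\tau_k,b_k)$ dense in $[0,\ell]\times[-\delta,\delta]$, with distinct $\tau_k$. By continuity of $z$, the variables $\operatorname{sign}(z(\tau_k)-b_k)$ generate $\mathcal G_\delta[0,\ell]$ up to null sets.

Let $\psi$ be the conditional expectation of $S_\ell$ given the first $n$ of these signs, and put $J=E\psi^2$. By martingale convergence, we can fix $n$ such that

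$$(2J/p)\tanh(\sqrt\ell/2)>\max(\eta',0).\tag{7.4}$$

Regard $\psi$ as a function of the signs, extended arbitrarily to $\{-1,0,1\}^n$. Let $b$ be a right continuous step function of period $p$, with $|b|\le\delta$ and $b(\tau_k)=b_k$ for $k\le n$. Set $H[x]=0$ on $[0,p)$, and

$$H[x](\tau)=\psi\big((\operatorname{sign}(x(jp+\tau_k)-b_k))_{k\le n}\big),\qquad(j+1)p\le\tau<(j+2)p,\quad j\ge0.$$

The limiter input is $(x^\varepsilon-b)/\varepsilon$, so these signs are samples of the limiter output. Take $\gamma=J$.

**Part 2.** Write $\psi=\psi_1-\psi_2$, where $\psi_2$ is a large multiple of the sum of the coordinates. Both $\psi_i$ are then nondecreasing in each coordinate. Thus (A1) holds once $\varepsilon^{-1/2}\ge2p$.

By the Cameron–Martin formula, the mean of $\psi_i$ for the input $z+c$ has derivative $\gamma_i=E\psi_iS_\ell$ at $c=0$. Also $\gamma_1-\gamma_2=E\psi S_\ell=J$. The change in $\psi_i$ caused by the shift $c$ tends to zero in $L^2$. By (3.1), functionals of blocks which are $j$ periods apart have correlation at most $e^{-|j|\sqrt\ell}$ in absolute value. These facts give (A2).

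For the input $z$, the successive values of $\psi$ are centered. They satisfy the conditions of the invariance principle, with

$$|\varsigma^2-J|\le\frac{2J}{e^{\sqrt\ell}-1}<J.$$

So (A3) holds with $\beta^2=p\varsigma^2/J^2\le(p/J)\coth(\sqrt\ell/2)$. Theorem 5 and (7.4) give the convergence and the efficiency. The bound on the range follows from $|b|\le\delta$ and the tightness of $\{v^\varepsilon\}$. Q.E.D.

For $\delta=0$ there is no dither. Thus $\eta_*$ is also the supremum of the efficiency over sampled one-bit systems of range zero, when the sampling rate is unrestricted.

## VIII. The Least Mean Square Tracking Error

The last theorem makes no assumption that the system has a diffusion limit. Let $s$ be a centered continuous Gaussian process, independent of $z$, whose covariance is Lipschitz on $[0,T]^2$. The output $v^\varepsilon$ is now a real-valued estimate of $s(T)$. Let $\Pi(\beta)$ be the least mean square error in estimating $s(T)$ from

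$$Y(t)=\int_0^ts\,du+\beta B(t),\qquad t\le T,$$

where $B$ is independent of $s$.

**Theorem 8.** *Let $\beta_\delta^2=2/\eta(\delta)$. Every family of limiter systems of range at most $\delta$ satisfies*

$$\liminf_{\varepsilon\to0}E(s(T)-v^\varepsilon)^2\ge\Pi(\beta_\delta).$$

*There are such families whose limiting error is arbitrarily close to $\Pi(\beta_\delta)$.*

**Proof. Part 1.** The argument is a form of the van Trees inequality [13], applied in the least favorable direction. Take $\beta=\beta_\delta$. The linear functionals $\int\chi\,dY$, $\chi\in L^2[0,T]$, form a closed Gaussian space. So $E[s(T)\mid Y]=\int\chi\,dY$ for some $\chi$. Put

$$X=s(T)-\int_0^T\chi s\,dt,\qquad h(t)=EXs(t).$$

Then $h$ is Lipschitz. The error $X-\beta\int\chi\,dB$ is orthogonal to each $Y(t)$, which gives $h=\beta^2\chi$ almost everywhere. Its variance equals its covariance with $s(T)$, so

$$\Pi(\beta_\delta)=h(T)=EX^2+\frac{\eta(\delta)}2\int_0^Th^2dt.\tag{8.1}$$

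Form $S^\varepsilon$ with this $h$. By (5.1), the Gaussian variable $X-S^\varepsilon$ is uncorrelated with the input $s+n^\varepsilon$. It is therefore independent of $v^\varepsilon$. We may suppose that $Z=s(T)-v^\varepsilon$ is square integrable. For $\delta'>\delta$, (5.2) gives

$$h(T)=EZ(X-S^\varepsilon)\le\|Z\|_2\big(\|X-\hat S^\varepsilon\|_2+o(1)\big).$$

By independence and Theorem 3, $\|X-\hat S^\varepsilon\|_2^2\to EX^2+\frac12\eta(\delta')\int h^2dt$. Let $\delta'\downarrow\delta$ and use (8.1). This proves the lower bound.

**Part 2.** Use Theorem 7 with $F=G=0$, $D=1$ and $v_0=0$, and call the state $Y^\varepsilon$. For each fixed signal path, $Y^\varepsilon\Rightarrow Y$, with a value $\beta\ge\beta_\delta$ as close to $\beta_\delta$ as desired.

Choose a bounded continuous $f$ such that $E(s(T)-f(Y))^2$ is close to $\Pi(\beta)$, and set $v^\varepsilon=f(Y^\varepsilon)$. Conditioning on $s$ and using dominated convergence, we get $E(s(T)-v^\varepsilon)^2\to E(s(T)-f(Y))^2$.

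Finally, the estimate $\int\chi\,dY$ of Part 1 shows that $\Pi(\beta)\le(\beta/\beta_\delta)^2\,\Pi(\beta_\delta)$. Q.E.D.

For example, if $s$ is a standard Brownian motion, the least limiting error is $\beta_\delta\tanh(T/\beta_\delta)$.
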